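# Knotted vortex lines of Gaussian flows with large local helicity

Claude

*Autonomous unpublished manuscript*

## Introduction

The helicity of a flow, the integral of $h=v\cdot\operatorname{curl}v$, measures the linking of its vortex lines [1]. The value of $h$ at one point has no such meaning, since adding a constant to $v$ changes it without moving any vortex line. In a random flow, however, a large value of $h(0)$ is a rare event, and rare events tend to happen in one particular way. One may therefore ask whether this single number decides which knots are tied around the origin.

The starting point is due to Sharma [2] and Mounaix [3]. They showed that an isotropic incompressible Gaussian flow conditioned on a large $h(0)$ is close in $L^2$, after normalization, to an explicit axisymmetric profile. They did not study the topology of its vortex lines.

Vortex knots have been studied in particular axisymmetric flows. Moffatt [1] exhibited torus knots in a spherical vortex, and Bogoyavlenskij [4] determined those of the spheromak flow. These results rely on exact symmetry. A random perturbation destroys the symmetry and can create closed lines of arbitrarily great length.

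For random flows the closest result is that of Enciso, Peralta-Salas and Romaniega [5]. Almost surely, a Gaussian Beltrami field contains closed vortex lines of every knot type, each with a positive, non-explicit lower density. This says that all knots occur somewhere, but not which ones accompany a given event.

We show that a large local helicity selects the knots. We treat every energy spectrum with an exponential moment, and balls whose radius is less than the first positive critical point $r_1$ of the velocity correlation. In such a ball, with probability exponentially close to one, all closed vortex lines are positive braids. All but finitely many knot types obey a zero–one law, with no bound imposed on the length of the lines. The radius $r_1$ is sharp for the exponential estimate.

Section 1 gives the definitions and four propositions. Sections 2 and 3 apply them to particular spectra. The proofs are in Appendices A to D, and the calculations for the conditioned flow are in Appendix E.

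## Abstract

We condition an isotropic, mirror-symmetric, incompressible Gaussian flow, whose energy spectrum has an exponential moment, on having helicity density greater than $u$ at the origin. Let $r_1\le\infty$ be the first positive critical point of its correlation function. In a ball of radius $R<r_1$, outside an event exponentially unlikely in $u$, all closed vortex lines are closed positive braids. With finitely many exceptions, each nontrivial knot type is present in the ball with probability exponentially close to one or to zero. The types that are present are right-handed torus knots given by an explicit integral, and there are infinitely many of them for suitable $R<r_1$. For $R\ge r_1$, left-handed torus knots are no longer exponentially unlikely. The results for $R<r_1$ also hold almost surely, without conditioning, around the highest helicity peak in a large ball.

## Contents

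1. Definitions and propositions
2. Application: Gaussian and monochromatic correlations
3. Application: a flow with an inertial range
4. Conclusions and perspectives

Appendices A–D: Proofs of propositions 1–4. Appendix E: Calculations for the conditioned flow.

## 1 Definitions and propositions

### 1.1 Isotropic Gaussian flow

Let $\mu$, the normalized energy spectrum, be a probability measure on $(0,\infty)$. We assume throughout that
$$\int e^{\varepsilon k}\,d\mu(k)<\infty\quad\text{for some }\varepsilon>0. \tag{1}$$
Let $v$ be the smooth, centred, stationary Gaussian field on $\mathbb R^3$ with covariance
$$C_{ij}(x)=\frac32\iint(\delta_{ij}-\xi_i\xi_j)\,e^{ik\xi\cdot x}\,d\sigma(\xi)\,d\mu(k),$$
where $\sigma$ is the uniform probability on the unit sphere. With $r=|x|$, this has the form used in [2, 3]:
$$C_{ij}=f\delta_{ij}+\frac{rf'}2\Big(\delta_{ij}-\frac{x_ix_j}{r^2}\Big).$$
The correlation function is
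$$\Phi(r)=\tfrac13\,\mathbb E[v(0)\cdot v(x)]=f+\frac{rf'}3=\int\frac{\sin kr}{kr}\,d\mu(k).$$
We set
$$G(r)=-3r\Phi'(r),\qquad g(r)=\frac{G(r)}{r^2},\qquad \kappa^2=g(0)=\int k^2d\mu .$$
The Taylor microscale is $\lambda=\sqrt5/\kappa$. By (1), $G$ and $g$ are even and real-analytic. Since $\Phi(\infty)=0$,
$$\int_0^\infty G(r)\,\frac{dr}r=3. \tag{2}$$

Let $r_1\in(0,\infty]$ be the first positive zero of $g$, with $r_1=\infty$ if there is none. A shell $S=\{a\le|x|\le b\}$, with $0\le a<b<\infty$, is *admissible* if $g$ has no zero in $[a,b]$. The closed ball $B_R$ is admissible exactly when $R<r_1$.

We write $\omega=\operatorname{curl}v$ and $h=v\cdot\omega$, and $\mathbb P_u$ denotes the probability conditioned on $h(0)>u$. A statement holds *with overwhelming probability* if, for some $C,\gamma>0$ and all $u>0$, it holds on an event of $\mathbb P_u$-probability at least $1-Ce^{-\gamma u}$. Conditioning on $h(0)<-u$ gives the mirror images of all our results.

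### 1.2 The conditioned flow

For a unit vector $e$, the profile of [2, 3] can be written
$$U_e=\operatorname{curl}\Big(\frac f2\,e\times x\Big)+\frac g{2\kappa}\,e\times x .$$
We need their concentration result in a stronger norm and with a rate. It is proved in Appendix E.

**Lemma 1.** *One has $\mathbb P(h(0)>u)=e^{-u/\kappa+o(u)}$. For any $N,R,\delta>0$, with overwhelming probability there are $\alpha\ge\sqrt{u/\kappa}$ and a unit vector $e$ such that*
$$\|\alpha^{-1}v-U_e\|_{C^N(B_R)}<\delta. \tag{3}$$

Put $X=\kappa\operatorname{curl}U_e$. We use the coordinates $r$, $p=x\cdot e/r$ and $t\in\mathbb R/\mathbb Z$, where $2\pi t$ is the azimuth about $e$. The orbits of $X$, with time $\tau$, solve
$$\dot r=gp,\qquad \dot p=(1-p^2)\frac{G'}{2r^2},\qquad 2\pi\dot t=\frac{\kappa g}2. \tag{4}$$
Where $g\ne0$ we can use $t$ as the time, and $g$ cancels from the first equation:
$$\frac{dr}{dt}=\frac{4\pi}\kappa\,p,\qquad \frac{dp}{dt}=\frac{2\pi}\kappa(1-p^2)\frac{G'(r)}{G(r)}. \tag{5}$$
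The function $\psi=G(r)(1-p^2)$ is conserved.

### 1.3 Vortex tori and knots

A nonconstant periodic solution of (5), rotated about the axis, is a *torus*. It corresponds to a level $\psi=c\ne0$ and an interval $(r_-,r_+)$ on which $G/c>1$, with $G(r_\pm)=c$ and $G'(r_\pm)\neq0$. Its period is
$$q=\frac\kappa{2\pi}\int_{r_-}^{r_+}\frac{dr}{\sqrt{1-c/G(r)}}. \tag{6}$$
Tori come in families parametrized by $c$, along which $q$ is analytic.

The equilibria of (5) are the points with $p=0$ and $G'(r)=0$. One with $G''/G<0$ is *elliptic*. We call the corresponding circle a *core* and assign to it the limiting period
$$q=\kappa\,(-2G''/G)^{-1/2}. \tag{7}$$

For an admissible shell $S$ we define two sets.

- $Q(S)$ is the set of values of $q$ on the tori and cores contained in $S$.
- $Q^\circ(S)\subset Q(S)$ is the set of $s$ such that $q-s$ changes sign, along a family, at some torus in the interior of $S$.

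A closed vortex line is a nonconstant periodic orbit of $\omega$. A braid is positive if all its crossings are right-handed. For coprime $m,n\ge2$, $T(m,n)=T(n,m)$ denotes the right-handed torus knot. A knot type $K$ is *forced* in $S$ if, with overwhelming probability, some closed vortex line in $S$ has type $K$. It is *excluded* from $S$ if, with overwhelming probability, none does.

### 1.4 The problem

Does the sign of a large $h(0)$ fix the handedness of the vortex knots near the origin? Which knots are forced, which are excluded, and up to what distance?

### 1.5 Proposition 1

The first proposition settles the handedness. It is proved in Appendix A.

*Let $S$ be admissible. With overwhelming probability, every finite union of closed vortex lines in $S$ is the closure of a positive braid. In particular, every knotted vortex line in $S$ is fibred and chiral, and its mirror image does not occur in $S$.*

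### 1.6 Proposition 2

The second is the zero–one law. It is proved in Appendix B.

*Let $S$ be admissible.*

*(i) If $n/m\in Q^\circ(S)$, with $m,n\ge2$ coprime, then $T(m,n)$ is forced in $S$.*

*(ii) A nontrivial knot that is not of the form $T(m,n)$ with $n/m\in Q(S)$ is excluded from $S$.*

*(iii) The set $Q(S)\setminus Q^\circ(S)$ is finite. Hence all but finitely many nontrivial knot types are either forced or excluded.*

The constants $C,\gamma$ may depend on the knot.

### 1.7 Proposition 3

The third shows that the list of forced knots is never empty and that $r_1$ is sharp. It is proved in Appendix C.

*(i) For every $\mu$ satisfying (1) there is $R<r_1$ such that $Q^\circ(B_R)$ contains an open interval. Hence infinitely many torus knots are forced in $B_R$.*

*(ii) Let $r_1\le R<\infty$, let $K$ be any left-handed torus knot, and let $\gamma>0$. For all large $u$, the ball $B_R$ contains a closed vortex line of type $K$ on an event of $\mathbb P_u$-probability at least $e^{-\gamma u}$.*

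Thus the left-handed trefoil is excluded from $B_R$ if and only if $R<r_1$.

### 1.8 Proposition 4

The last removes the conditioning. It is proved in Appendix D.

*Let $x_L$ be any point at which $h$ attains its maximum over $B_L$. Almost surely, for every admissible $S$ and every nontrivial knot $K$, the following hold for all large $L$. Finite unions of closed vortex lines in $x_L+S$ are closed positive braids. The type $K$ occurs in $x_L+S$ if it falls under Proposition 2(i), and does not occur there if it falls under Proposition 2(ii).*

## 2 Application: Gaussian and monochromatic correlations

Let $\Phi(r)=e^{-r^2/2}$. Then $\kappa^2=3$, $G=3r^2e^{-r^2/2}$ and $r_1=\infty$. There is a single family of tori, surrounding the core $r=\sqrt2$. By (7), $q$ tends to $\sqrt3/2$ at the core. By (6), $q\ge\kappa(r_+-r_-)/2\pi\to\infty$ as $c\to0$. Every rational $n/m>1$ therefore lies in $Q^\circ(B_R)$ for $R$ large enough, and Proposition 2 gives a classification with no exceptions.

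*For $\Phi=e^{-r^2/2}$, each right-handed torus knot is forced in all sufficiently large balls. Every other nontrivial knot is excluded from every ball.*

Now let $\mu=\delta_1$, so that $\Phi=\sin r/r$ and $r_1\approx4.493$. Here $X$ is the spheromak flow studied in [4]. Inside $B_{r_1}$ the period runs from about $0.825$ at the core to $r_1/2\pi\approx0.715$ at the boundary. Hence $T(3,4)$ and $T(4,5)$ are forced in $B_R$ for $R$ slightly below $r_1$.

## 3 Application: a flow with an inertial range

For a fixed $0<\eta<1$, let
$$g(r)=\kappa^2(1+r^2/\eta^2)^{-2/3}e^{-r^2},\qquad \Phi(r)=\frac13\int_r^\infty s\,g(s)\,ds,$$
with $\kappa$ determined by $\Phi(0)=1$. Below, $\asymp$ denotes equality up to factors bounded independently of $\eta$.

The factor $(1+r^2/\eta^2)^{-2/3}$ is a gamma mixture of the functions $e^{-sr^2}$. So $\Phi$ is a mixture of Gaussian correlations, and (1) holds because the mixing density has an exponential tail. One finds $\lambda\asymp\kappa^{-1}\asymp\eta^{2/3}$, and $1-\Phi(r)\asymp r^{2/3}$ for $\eta\le r\le1$. This is Kolmogorov's two-thirds law, with integral scale of order one.

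The function
$$\frac{rG'}G=2-\frac43\,\frac{r^2}{\eta^2+r^2}-2r^2$$
is strictly decreasing and vanishes at a point of $(1/\sqrt3,1)$, where $G''/G\le-4$. So again $r_1=\infty$, there is one family of tori, and $q\to\infty$ as $c\to0$. Let $q_*=\inf q$. By (7), $q_*\le\kappa/\sqrt8$.

For a lower bound, (6) gives $q\ge\kappa/8\pi$ when $r_+-r_-\ge1/4$. Otherwise $[r_-,r_+]\subset[1/4,5/4]$, where $|(\log G)''|\le C_0$ uniformly in $\eta$. Then
$$1-c/G\le\log(G/c)\le\tfrac12C_0(r-r_-)(r_+-r),$$
and $q\ge\kappa/\sqrt{2C_0}$. Hence $q_*\asymp1/\lambda$.

Take $\eta$ so small that $q_*>1$. A nontrivial knot that is not excluded from every ball is some $T(m,n)$ with $n\ge q_*m$. Its genus $(m-1)(n-1)/2$ is at least $q_*-\frac12$. On the other hand, $T(2,n)$ is forced in large balls when $n$ is the least odd integer above $2q_*$. We obtain the following.

*For these flows with $\eta$ small, the least genus of a forced nontrivial knot is within $\frac12$ of $q_*\asymp1/\lambda$. Every nontrivial knot of genus below $q_*-\frac12$ is excluded from every ball.*

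The simplest forced knot thus grows with the ratio of the integral scale to the Taylor microscale. In particular the trefoil is excluded once that ratio is large enough.

## 4 Conclusions and perspectives

Although $h(0)$ is not a topological invariant, a large value of it fixes the handedness and, with finitely many exceptions, the types of the vortex knots in every admissible shell. The answer depends on the spectrum through the function $-r\Phi'(r)$, by way of (6) and (7).

Two questions remain open. We have not decided the finitely many borderline slopes in $Q(S)\setminus Q^\circ(S)$. Also, for $R\ge r_1$ we show only that the probability of a left-handed knot is not exponentially small. We do not know whether it tends to zero.

## A Proof of proposition 1

Rotations and positive rescalings of the field preserve shells and knot types. By Lemma 1 it is therefore enough, here and in Appendix B, to fix $e$ and prove the statements for all smooth divergence-free fields $Y$ sufficiently close to $X$. Closeness is in $C^N$ on a ball containing a neighbourhood of $S$, for some finite $N$.

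### A.1 Reduction to a planar system

On the axis, $X=g(r)e$. Since $g\ne0$ near $[a,b]$, an orbit of $X$ starting on the axis in $S$ reaches a fixed positive distance from $S$ in bounded time. By continuous dependence, orbits of $Y$ that start in $S$ near the axis also leave $S$. Hence the closed orbits of $Y$ in $S$ satisfy
$$z=(r,p)\in D=[a',b]\times[-p_0,p_0],$$
where $a'\ge a$, $a'>0$ and $p_0<1$ do not depend on $Y$.

On $D$ the azimuthal velocity does not vanish. The orbits therefore solve $z'=V(z,t)$, where $V$ is $1$-periodic in $t$ and $C^1$-close to the right side $V_0(z)$ of (5). In particular, the first component of $V$ is strictly increasing in $p$.

A closed orbit is a solution with a least positive integer period $n$, its *number of turns*. Its *strands* $z(t+i)$, for $0\le t\le1$ and $i\in\mathbb Z/n\mathbb Z$, form a braid.

### A.2 The crossings

We may draw the point $(r,p,t)$ at $(r\cos2\pi t,\,r\sin2\pi t,\,p)$. This preserves link types, because $(r,p)\mapsto(r\sqrt{1-p^2},rp)$ is an orientation-preserving embedding of the rectangle $D$ in the meridian half-plane.

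Seen from above, two strands cross when they have the same $r$ at the same $t$. The upper one has the larger $p$, hence the strictly larger $dr/dt$. So every crossing is transverse and right-handed. Multiple points are removed by a small perturbation that keeps all pairwise crossings. Any finite union of closed orbits is thus a closed positive braid. This way of obtaining positive braids from a second-order equation is known; see [6].

A knot that closes a positive braid with $n$ strands and $\ell$ crossings is fibred, with genus $(\ell-n+1)/2$ [7]. If it is nontrivial, its signature is nonzero and has a sign independent of the knot [8]. Mirror reflection reverses the signature, and the proposition follows. ∎

### A.3 A formula for the genus

For a closed orbit with $n$ turns and $1\le k<n$, let $\nu_k$ be the number of zeros on $\mathbb R/n\mathbb Z$ of
$$d_k(t)=r(t+k)-r(t).$$
These zeros are simple and $d_k$ has mean zero, so $\nu_k$ is even and at least $2$. Each crossing is counted twice in $\sum\nu_k$. Therefore
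$$4\cdot\text{genus}=\sum_{k=1}^{n-1}(\nu_k-2),\qquad\text{with all terms nonnegative.} \tag{8}$$

## B Proof of proposition 2

### B.1 Proof of (i)

We prove a slightly more general lemma, which is used again in Appendix C. Let $Z=X+\Omega\,e\times x$, where $\Omega$ is real-analytic and invariant under rotations about $e$. This changes only the third equation of (4), so $Z$ is tangent to the tori. Let $s(c)$ be the change in $t$ along $Z$ during one circuit of $(r,p)$. It is analytic in $c$, and $s=q\operatorname{sign}G$ when $\Omega=0$.

**Lemma 2.** *Let $m\ge1$ and $n\in\mathbb Z$ be coprime, and suppose that $s-n/m$ changes sign at a torus $\mathcal T$. Fix a neighbourhood of $\mathcal T$. Every divergence-free $Y$ sufficiently close to $Z$ in $C^\infty$, on a ball with $\mathcal T$ in its interior, has a closed orbit in that neighbourhood that is isotopic to the closed orbits of $Z$ on $\mathcal T$.*

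*Proof.* Let $c_0$ be the level of $\mathcal T$. A thin equatorial annulus around the circle $r=r_-(c_0)$ is transverse to $Z$, since $G'(r_-)\ne0$. In the coordinates $(t,c)$ the return map of $Z$ is $(t,c)\mapsto(t+s(c),c)$.

The return map $P$ of $Y$ is $C^\infty$-close to this map and preserves the area form given by the flux of $Y$. Every essential simple closed curve $\Gamma$ meets $P(\Gamma)$. Otherwise the annulus between them, together with the tube of orbits joining them, would form a closed surface with nonzero flux.

Moser's theorem [9, 10] states the following. Suppose $s(c_1)$ is a badly approximable irrational and $s'(c_1)\neq0$. Then every $C^\infty$-small perturbation of $(t,c)\mapsto(t+s(c),c)$ with this intersection property has an invariant curve near $c=c_1$ with rotation number $s(c_1)$.

As $s$ is analytic and nonconstant, such values $c_1$ exist arbitrarily near $c_0$ on both sides. So $P$ has a thin invariant annulus whose boundary rotation numbers lie on opposite sides of $n/m$. The Poincaré–Birkhoff theorem [11] gives a point in it of period $m$ and rotation number $n/m$. If the annulus is thin enough and $Y$ is close enough to $Z$, the orbit of this point is $C^1$-close to a closed orbit of $Z$ on $\mathcal T$, traversed once. The two are then isotopic. ∎

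Take $\Omega=0$. On a torus with $q=n/m$ the orbits of $X$ close after $m$ circuits and $n$ turns. They are right-handed by A.2, so they have type $T(m,n)$. Lemma 2 gives (i).

### B.2 Limits of closed orbits

Let $K$ be nontrivial. Suppose that $Y_j\to X$ in $C^1$ and that each $Y_j$ has a closed orbit $z_j$ in $S$ of type $K$, with $n_j$ turns. To prove (ii), we must show that $K=T(m,n)$ with $n/m\in Q(S)$. We pass to subsequences freely.

For any real numbers $t_j$, a subsequence of $z_j(t_j+\cdot)$ converges in $C^1_{\rm loc}$ to a solution $y$ of (5) that stays in $D$. We call $y$ a *limit*.

Let $k_j$ be integers not divisible by $n_j$, and let $\tilde y$ be the limit of $z_j(t_j+k_j+\cdot)$. Consider the difference
$$z_j(t_j+k_j+\cdot)-z_j(t_j+\cdot).$$

- If $\tilde y\ne y$, it converges to $\tilde y-y$.
- If $\tilde y=y$, we normalize it to have length one at time $0$. It solves a linear equation whose matrix converges locally uniformly to $DV_0(y)$. So it converges in $C^1_{\rm loc}$ to a nonzero solution $\zeta$ of $\zeta'=DV_0(y)\zeta$.

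In both cases let $\Delta$ be the first component of the limit of the difference. By the first equation of (5), $\Delta'$ is $4\pi/\kappa$ times the second component. Hence **all zeros of $\Delta$ are simple**.

### B.3 Proof of (ii) when the number of turns is bounded

We may assume that $n_j=n$, and $n\ge2$ because $K$ is nontrivial. Then $z_j\to y$, with $y(t+n)=y(t)$.

We use a telescoping argument that goes back to [12]. Suppose that $n=kd$ with $d>1$ and that $y$ is $k$-periodic. The differences $z_j(t+(i+1)k)-z_j(t+ik)$, for $0\le i<d$, sum to zero. Let $M$ be the monodromy over time $k$ of $\zeta'=DV_0(y)\zeta$. In the limit, $(I+M+\dots+M^{d-1})\zeta(0)=0$. Consequently:

$(*)$ $M$ has an eigenvalue different from $1$ that is a $d$-th root of unity.

*Suppose $y$ is nonconstant*, with period $q=n/m$. Over any multiple of $q$, both multipliers equal $1$, because $y'$ is a periodic solution of the linearized equation and $\psi$ is a first integral. By $(*)$ with $d=\gcd(m,n)$, the integers $m,n$ must be coprime. The $n$ strands of $y$ are then disjoint, so $z_j$ is isotopic to $y$ for large $j$. Thus $K=T(m,n)$ with $n/m\in Q(S)$.

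*Suppose $y$ is an equilibrium.* If it is not elliptic, the eigenvalues of $e^{DV_0(y)}$ are positive, contradicting $(*)$ with $k=1$. So it is elliptic, with multipliers $e^{\pm2\pi i/q}$, and $(*)$ gives $q=n/m$ for an integer $m$. If $d=\gcd(m,n)>1$, the monodromy over time $n/d$ is the identity, again contradicting $(*)$. So $m,n$ are coprime.

Subtract from $z_j$ the $1$-periodic centroid $n^{-1}\sum_iz_j(t+i)$. This does not change the closed braid. The result is a fixed linear combination of integer translates of $z_j(t+1)-z_j(t)$. After normalization it converges to a solution $\tilde\zeta$ of the linearized equation, which is nonzero because $\tilde\zeta(t+1)-\tilde\zeta(t)=\zeta(t)$. This solution goes $m$ times round an ellipse in time $n$. Its strands are disjoint and form the positive torus braid. Again $K=T(m,n)$ with $n/m\in Q(S)$.

### B.4 Proof of (ii) when the number of turns is unbounded

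We assume $n_j\to\infty$ and show that $K$ has genus zero, a contradiction. The quantities $d_k$ and $\nu_k$ refer to $z_j$.

**Step 1. No limit is a nonconstant periodic solution or an elliptic equilibrium.**

Suppose $y$ is one, and take $k_j=1$. If $\tilde y\neq y$, then $\Delta$ is periodic with mean zero, so it has infinitely many zeros. If $\tilde y=y$, then $\Delta$ solves a second-order linear equation that has an oscillating solution, namely the derivative of the first component of $y$, or a sinusoid. By Sturm's separation theorem $\Delta$ again has infinitely many zeros. These are simple, so $\nu_1\to\infty$. This contradicts (8).

**Step 2. All limits lie on the same level of $\psi$.**

The critical points of $\psi$ in $D$ are the equilibria, and there are finitely many. A solution that stays in $D$, on a level containing none of them, is nonconstant and periodic. By Step 1, every limit therefore lies on one of finitely many levels. So the distance from $\psi(z_j(t))$ to a fixed finite set tends to zero uniformly in $t$. By continuity in $t$, along a subsequence $\psi(z_j(t))$ converges uniformly to one constant.

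**Step 3. $\Delta$ has at most one zero, unless $\tilde y=y$ and $y$ is not periodic.**

Let $\tilde y\ne y=(r,p)$ and $\Delta(t_0)=0$. The two solutions have the same $\psi$, so at $t_0$ they have opposite nonzero values of $p$. By the reversibility of (5),
$$\tilde y(t)=\big(r(2t_0-t),\,-p(2t_0-t)\big).$$
A second zero would make $y$ periodic, hence an equilibrium by Step 1. This contradicts $p(t_0)\ne0$.

If $\tilde y=y$ is periodic, it is a non-elliptic equilibrium by Step 1. Then $\Delta''=\beta\Delta$ for a constant $\beta\ge0$, and $\Delta$ has at most one zero.

**Step 4. For large $j$, $\nu_1=2$.**

When $k_j=1$, the equality $\tilde y=y$ makes $y$ periodic, so the exception in Step 3 cannot occur. It follows that the least distance between zeros of $d_1$ tends to infinity. Indeed, two zeros at bounded distance would give, after translation, two zeros or a double zero of $\Delta$.

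Since $d_k(t)=\sum_{i=0}^{k-1}d_1(t+i)$, we get $\nu_k\ge\nu_1$ for each fixed $k$ and all large $j$. If $\nu_1\ge4$ for infinitely many $j$, the sum in (8) is unbounded. Hence $\nu_1=2$.

Shift the origin of $t$ so that no crossing occurs at an integer time. The cyclic sequence $r_j(i)$, $i\in\mathbb Z/n_j\mathbb Z$, then has distinct values. Its increments $d_1(i)$ change sign exactly twice. So it is *unimodal*: it rises once and falls once.

**Step 5. For large $j$, no two strands cross twice in $0\le t\le1$.**

Otherwise there are integers $t_j,k_j$ for which $\Delta$ has two zeros or a double zero. By Step 3, $\tilde y=y=(r,p)$ is not periodic. Step 3 with $k_j=1$ shows that $r(i+1)\ne r(i)$ for some integer $i$. Choose a level strictly between these two values. For large $j$ the cyclic sequence crosses this level in the same direction at the steps $t_j+i$ and $t_j+k_j+i$, which are distinct modulo $n_j$. This contradicts unimodality.

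**Step 6. The genus is zero.**

By Step 5, the number of crossings equals the number of pairs of strands whose order is reversed between $t=0$ and $t=1$. It is therefore unchanged if we replace $r_j$ by its piecewise linear interpolation between integers.

That function is strictly unimodal on $\mathbb R/n_j\mathbb Z$. Its crossings correspond to the levels whose superlevel arc has integer length between $1$ and $n_j-1$. As the level descends from the maximum to the minimum, this length increases continuously and strictly from $0$ to $n_j$. So there are exactly $n_j-1$ crossings, and the genus is zero by A.2. This proves (ii).

### B.5 Proof of (iii)

Let $F$ be the finite set consisting of $G(a)$, $G(b)$ and the critical values of $G$ on $[a,b]$. There are finitely many cores in $S$, and finitely many tori in $S$ with $c\in F$. The remaining tori in $S$ lie in its interior and form finitely many families, each parametrized by an open interval. On each family $q$ is analytic, so its range is an interval or a point, and the interior of this range lies in $Q^\circ(S)$. Only finitely many values are left. ∎

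## C Proof of proposition 3

### C.1 Proof of (i)

It suffices to find a family of tori in $\{r<r_1\}$ on which $q$ is not constant. The argument uses Abel inversion, as in the theory of Zoll surfaces of revolution [13].

We have $G(0)=0$, $G>0$ on $(0,r_1)$ and $\liminf_{r\to r_1}G=0$. When $r_1=\infty$, the last property follows from (2). So $G$ has a strict local maximum $G_0$ in $(0,r_1)$. The tori around it form a family, which we continue to a maximal interval $c_*<c<G_0$. Suppose that $q$ is constant on it.

If $c_*>0$, then $r_\pm(c)$ have finite limits as $c\downarrow c_*$, and by maximality one of them is a critical point of $G$. The integral (6) diverges there, so $q\to\infty$ by Fatou's lemma. Hence $c_*=0$. Then $r_-\to0$ and $r_+\to r_1$ as $c\to0$, and $r_1\le\Lambda:=2\pi q/\kappa<\infty$.

Multiply (6) by $(c-c')^{-1/2}$ and integrate over $c\in(c',G_0)$. Fubini's theorem gives
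$$\pi\int_{r_-(c')}^{r_+(c')}\sqrt{G}\,dr=2\Lambda\sqrt{G_0-c'} .$$
Differentiating in $c'$, putting $c'=G_0s^2$ and integrating from $s=0$, we obtain
$$r_+-r_-=r_1-\frac{2\Lambda}\pi\arcsin s .$$

As a function of $s$, the endpoint $r_-$ is the inverse of the odd analytic function $r\sqrt{g(r)/G_0}$. Thus $r_+=r_1-\theta(s)$, where $\theta$ is odd and analytic near $0$, and positive for small $s>0$. The identity
$$G(r_1-\theta(s))=G_0s^2$$
extends by analyticity to small negative $s$. Therefore $G(r_1+\theta)=G(r_1-\theta)$ for $\theta$ in an interval, hence for all $\theta$.

So $G$ is even about both $0$ and $r_1$. It is then periodic, nonnegative and not identically zero, which contradicts (2). ∎

### C.2 Proof of (ii)

We add to the profile a weak counter-rotation, which costs little in probability but dominates near the sphere $r=r_1$.

**The perturbation.** The Cameron–Martin space $\mathcal H$ of $v$ consists of the real fields $\iint\hat w\,e^{ik\xi\cdot x}d\sigma\,d\mu$ with $\hat w(k,\xi)$ square-integrable and orthogonal to $\xi$.

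The spherical Bessel functions $j_1$ and $j_3$ have no common positive zero, because $j_1(s)+j_3(s)=5j_2(s)/s$ and the zeros of $j_1$ and $j_2$ interlace. We can therefore choose $\ell\in\{1,3\}$ and a bounded function $\chi$, compactly supported in $(0,\infty)$, such that
$$\beta(r)=\frac1r\int\chi(k)\,j_\ell(kr)\,d\mu(k)\quad\text{satisfies}\quad\beta(r_1)=1.$$
Let $\Omega=\beta(r)P_\ell'(p)$, where $P_\ell$ is the Legendre polynomial. This function is real-analytic on $\mathbb R^3$, and
$$\Omega\,e\times x=-x\times\nabla\int\chi(k)\,j_\ell(kr)P_\ell(p)\,d\mu(k).$$
By the plane-wave expansion, this field has amplitude proportional to $\chi(k)P_\ell'(\xi\cdot e)\,e\times\xi$. Since $\chi$ vanishes near $0$, it equals $\kappa\operatorname{curl}w$ for some $w\in\mathcal H$. Set
$$Z_\varepsilon=\kappa\operatorname{curl}(U_e-\varepsilon w)=X-\varepsilon\,\Omega\,e\times x .$$

**The rotation number.** For $0<c\le c_1$ with $c_1$ small, the set $\{G>c\}\cap(0,r_1)$ is a single interval and defines a torus. On it, the function $s$ of B.1 is given by
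$$2\pi s_\varepsilon(c)=\oint\big(\kappa g/2-\varepsilon\Omega\big)\,d\tau .$$
We claim that $s_\varepsilon(c)\to-\infty$ as $c\to0$, for each $\varepsilon>0$.

If $r_1$ is a zero of $G$ of order $d$, then as $r\to r_1$,
$$g\,(r^2/G')'=\frac{2G}{rG'}-\frac{GG''}{G'^2}\longrightarrow-1+\frac1d .$$
So we can choose $\rho<r_1$ such that, for $\rho\le r<r_1$,
$$G'<0,\qquad g\,(r^2/G')'\ge-1,\qquad \kappa g/2\le\varepsilon/4,\qquad|\Omega-P'_\ell(p)|\le1/4 .$$

As $c\to0$, the arc of the circuit with $r\le\rho$ approaches the axis, where the axial speed is bounded below. It is therefore traversed in bounded time. The remaining arc takes a time $T\ge\int_\rho^{r_+}dr/g$, which tends to infinity. Along this arc, (4) gives
$$\frac d{d\tau}\Big(\frac{p\,r^2}{G'}\Big)=\frac{1-p^2}2+p^2g\,(r^2/G')'\ \ge\ \frac{1-3p^2}2 .$$
Both ends of the arc have $r=\rho$, so the left side integrates to $O(1)$. Hence $\int p^2d\tau\ge T/3-O(1)$. Since $P_1'=1$ and $P_3'=(15p^2-3)/2$, in either case $\int P_\ell'(p)\,d\tau\ge T-O(1)$. Thus $2\pi s_\varepsilon\le-\varepsilon T/2+O(1)$, which proves the claim.

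Let $K$ be the mirror image of $T(m,n)$. For small $\varepsilon$ we have $s_\varepsilon(c_1)>0$, so $s_\varepsilon+n/m$ changes sign at some torus in $\{r<r_1\}$. The closed orbits of $Z_\varepsilon$ on it wind in the opposite azimuthal sense to those of $X$, and have type $K$.

**The probability.** Let $w_\varepsilon$ be the positive multiple of $U_e-\varepsilon w$ whose helicity density at the origin is $1+\varepsilon$. By Appendix E, $U_e$ has helicity density $\kappa$ at the origin and $\|U_e\|_{\mathcal H}^2=2$. Hence $\frac12\|w_\varepsilon\|_{\mathcal H}^2\to1/\kappa$ as $\varepsilon\to0$.

By Lemma 2 there is a centred ball $O$ in some $C^N(B_R)$ such that every smooth field in $w_\varepsilon+O$ has $h(0)>1$ and a closed vortex line of type $K$ in $B_R$. The Cameron–Martin formula and the symmetry of $O$ give [14]
$$\mathbb P\big(v\in\sqrt u\,(w_\varepsilon+O)\big)\ \ge\ e^{-u\|w_\varepsilon\|_{\mathcal H}^2/2}\ \mathbb P(v\in\sqrt u\,O).$$
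The last factor tends to one, and the event on the left implies $h(0)>u$. Divide by $\mathbb P(h(0)>u)=e^{-u/\kappa+o(u)}$ and take $\varepsilon$ small in terms of $\gamma$. ∎

## D Proof of proposition 4

Fix $N,R,\delta$. We show that almost surely, for all large $L$, the field $v(x_L+\cdot)$ satisfies (3) with $2\delta$ in place of $\delta$, for some $\alpha>0$ and some $e$. Applying this to countably many triples $(N,R,\delta)$, the proposition follows from the deterministic statements proved in Appendices A and B.

Let $2^{j-1}\le L\le2^j$ and $l_j=j\log2$. Take a grid of mesh $1/j$ in $B_{2^j+1}$. It has $O(j^3e^{3l_j})$ points. All the estimates below hold almost surely for large $j$, by the Borel–Cantelli lemma.

**Passing to the grid.** By Fernique's theorem on unit cubes, the derivatives of $v$ up to order $N+2$ are $O(\sqrt j)$ on $B_{2^{j+1}}$. Moving $x$ to a nearest grid point therefore changes $v(x+\cdot)$ by $o(1)$ in $C^N(B_R)$. It changes quadratic expressions in $v(x)$ and $\omega(x)$ by $O(1)$.

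**High grid points are close to the profile.** By Lemma 1, the probability that $h(0)>u$ and the conclusion of that lemma fails is $O(e^{-(1/\kappa+\gamma)u})$ for some $\gamma>0$. Choose $\varepsilon>0$ with $(3\kappa-\varepsilon)(1/\kappa+\gamma)>3$. By a union bound, the conclusion holds at every grid point where $h>(3\kappa-\varepsilon)l_j$.

**The maximum is high.** Put $A_\pm(x)=(v(x)\pm\omega(x)/\kappa)/\sqrt2$. At each point these are independent standard Gaussian vectors, and $h=\frac\kappa2(|A_+|^2-|A_-|^2)$; see Appendix E. For any $\varepsilon'>0$, a union bound on the grid gives
$$|A_+|^2+|A_-|^2\le(6+\varepsilon')l_j\quad\text{on }B_{2^j}.$$

The covariance of the first component of $A_+$ tends to zero at infinity, by dominated convergence in its spectral representation. Given $\rho>0$, the ball $B_{2^{j-1}}$ thus contains $n\asymp e^{3l_j}$ points with pairwise covariances at most $\rho$. By Slepian's inequality, the maximum of that component over these points stochastically dominates
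$$\sqrt{1-\rho}\,\max_{1\le i\le n}\mathcal N_i+\sqrt\rho\,\mathcal N_0,$$
where the $\mathcal N_i$ are independent standard normal variables. Outside an event of probability $e^{-n^\rho}+n^{-1/2}$, we have $\max\mathcal N_i\ge(1-\rho)\sqrt{2\log n}$ and $\mathcal N_0\ge-\sqrt{\log n}$.

Taking $\rho$ small, some point of $B_{2^{j-1}}$ has $|A_+|^2\ge(6-\varepsilon')l_j$. At that point $|A_-|^2\le2\varepsilon'l_j$, so $h\ge\frac\kappa2(6-3\varepsilon')l_j$. For $\varepsilon'$ small this gives $h(x_L)\ge(3\kappa-\varepsilon/2)l_j$.

A grid point nearest to $x_L$ therefore satisfies (3) with $\alpha\to\infty$. By the first step, $x_L$ satisfies it with $2\delta$. ∎

## E Calculations for the conditioned flow

For a radial function $\phi$,
$$\operatorname{curl}\Big(\frac\phi2\,e\times x\Big)=\phi\,e+\frac{r\phi'}2\Big(e-p\,\frac xr\Big). \tag{9}$$
Hence $C(x)e=\operatorname{curl}(\frac f2e\times x)$. Since $3\Phi'=4f'+rf''$,
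$$\operatorname{curl}(Ce)=-\nabla^2\Big(\frac f2\,e\times x\Big)=-\frac12\Big(f''+\frac{4f'}r\Big)e\times x=\frac g2\,e\times x .$$
It follows that
$$X=\operatorname{curl}\Big(\frac g2\,e\times x\Big)+\frac{\kappa g}2\,e\times x,$$
and (9) with $\phi=g$ gives (4). Also $U_e(0)=e$ and $\operatorname{curl}U_e(0)=\kappa e$.

We have just found that $\mathbb E[\omega(x)\,(v(0)\cdot e)]=\frac g2e\times x$. By stationarity, $\mathbb E[v(x)\,(\omega(0)\cdot e)]$ has the same value. Thus $v(0)$ and $\omega(0)$ are independent, with covariance matrices $I$ and $\kappa^2I$. The vectors $A_\pm=(v(0)\pm\omega(0)/\kappa)/\sqrt2$ are therefore independent and standard, and
$$h(0)=\frac\kappa2\big(|A_+|^2-|A_-|^2\big),\qquad \mathbb E\big[v(x)\,(A_+\cdot e)\big]=\frac{U_e(x)}{\sqrt2}.$$
The second identity shows that $U_e\in\mathcal H$ with $\|U_e\|^2_{\mathcal H}=2$. It also gives the regression
$$v=\alpha\,U_e+W,\qquad \alpha=\frac{|A_+|}{\sqrt2},\qquad e=\frac{A_+}{|A_+|},$$
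where $W$ is a smooth centred Gaussian field independent of $A_+$.

**Proof of Lemma 1.** The event $h(0)>u$ implies $\alpha^2>u/\kappa$. Conversely, it is implied by $|A_-|\le1$ together with $\alpha^2>u/\kappa+\frac12$. Since $\mathbb P(\alpha^2>s)\sim\text{const}\cdot\sqrt s\,e^{-s}$, the probabilities $\mathbb P(h(0)>u)$ and $\mathbb P(\alpha^2>u/\kappa)$ are comparable. This gives the first assertion.

By independence and Fernique's theorem [14],
$$\mathbb P_u\Big(\|W\|_{C^N(B_R)}\ge\delta\sqrt{u/\kappa}\Big)\le\frac{\mathbb P(\alpha^2>u/\kappa)}{\mathbb P(h(0)>u)}\ \mathbb P\Big(\|W\|_{C^N(B_R)}\ge\delta\sqrt{u/\kappa}\Big)\le Ce^{-\gamma u}.$$
Outside this event, (3) holds. ∎
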